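# On the Most Powerful Monotone Decision Rules for Anomaly Detection under Proportional FDR Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision rule for anomaly detection should control the false discovery rate (FDR) and miss few anomalies. Ma et al. (2025b) lower the miss rate of their betting-like (BL) rule by randomizing it. This paper asks how far such improvements can go for rules with the proportional guarantee of BL, namely FDR $\le\alpha n_0/n$ when $n_0$ of the $n$ testing examples are normal. All our results are finite-sample.

First, for independent p-values and for exchangeable calibration data, the Benjamini–Hochberg (BH) rule is uniformly most powerful among deterministic monotone rules with this guarantee. On every data set it flags everything that any of them flags. Second, for Gaussian scores with any known nonsingular covariance, a uniformly most powerful rule exists among deterministic, conditionally monotone, level-$\alpha$ rules whose FDR depends only on $n_0$. Third, we bound the value of randomization. For independent p-values, a randomized monotone rule with the proportional guarantee that treats ties alike flags, on average, at most two more examples than the best BH rule with a random level. This holds on every data set. We also bound the miss rate of randomized monotone threshold rules and extend both bounds to conformal p-values.

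## 1 Introduction

Visual anomaly detection (AD) has two stages. A network trained on normal images scores each testing image or pixel, and a decision rule selects the examples to flag. Ma et al. (2025a) treat the second stage as multiple testing and introduce the BL rule, which controls the FDR. Ma et al. (2025b) study the fraction of missed anomalies, which they call the false positive rate (FPR) because normal is their positive class. They show that a stochastic BL (SBL) rule keeps FDR control and flags everything that BL flags.

Their result is one of many that improve a particular rule (Solari, Goeman, 2017; Fithian, Lei, 2022; Xu, Ramdas, 2023; Goeman, 2026; Ramdas, 2026). Results that compare a rule with a whole class fall into three groups:

- Asymptotic and minimax results (Genovese, Wasserman, 2002; Arias-Castro, Chen, 2017; Mary, Roquain, 2022). In particular, Nie, Wu (2023) show that randomizing between two thresholds is asymptotically optimal in the two-group model.
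- Finite-sample optimization against a specified alternative (Heller, Rosset, 2021; Rosset et al., 2022).
- Optimality of the BH critical values among step-up rules (Guo, Rao, 2008). This is the closest predecessor of our first theorem.

Lehmann et al. (2005) use monotonicity to obtain optimality for the familywise error rate. For the FDR, we know of no uniformly most powerful rule in a class that is not already of stepwise form. AD needs such a result, since testing sets are small and nothing is known about the anomalies. So we ask:

> *On a given finite testing set, what is the smallest FPR that a monotone rule with the FDR guarantee of BL can reach?*

Our contributions are the following.

1. **Deterministic rules.** Under independence, and under exchangeable calibration, every deterministic rule with FDR $\le\alpha n_0/n$ is contained in BH, provided that an example stays flagged when its own evidence becomes stronger (Theorem 3.1). Under independence this follows from a comparison theorem that also applies to adaptive benchmarks (Theorem 3.2).
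2. **Dependent scores.** When the dependence is known conditionally, we construct a largest deterministic, conditionally monotone rule with conditional FDR contributions at most $\alpha/n$. Its FDR is exactly $\alpha n_0/n$ (Theorem 3.4). For Gaussian scores with known covariance it is uniformly most powerful among the deterministic, conditionally monotone, level-$\alpha$ rules whose FDR depends only on $n_0$ (Theorem 3.5).
3. **Randomized rules.** Under independence, no rule with FDR $\le\alpha n_0/n$ improves on BH in the way that SBL improves on BL (Theorem 4.1). Among monotone rules that treat ties alike, randomizing the level of BH is optimal up to two flagged examples (Theorem 4.3). For monotone threshold rules it is also nearly optimal for the FPR (Theorem 4.4).

## 2 Background

There are $n$ testing examples, and larger scores are more suspicious. Let $\mathcal H_0$ and $\mathcal H_1$ index the normal and anomalous examples, with sizes $n_0$ and $n_1$. A *rule* $\mathcal R$ is a measurable map from the data and an independent seed $\Lambda$ to a subset of $[n]$. It is *deterministic* if it ignores $\Lambda$. With $0/0=0$,

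$$
\mathrm{FDR}=\mathbb E\,\frac{|\mathcal R\cap\mathcal H_0|}{|\mathcal R|},\qquad \mathrm{FPR}=\frac{|\mathcal H_1\setminus\mathcal R|}{n_1}.
$$

Fix $\alpha\in(0,1)$.

**Definition 2.1 (Sampling models).**

- *Model K (known distribution).* The data are p-values $p\in[0,1]^n$. The anomalous ones are arbitrary. Given them, the normal ones are independent and uniform.
- *Model C (calibration).* The data are an unordered set of $k$ calibration scores and the testing scores $s_1,\dots,s_n$, all distinct. The anomalous scores are arbitrary. Given them, the calibration scores and the normal testing scores are exchangeable. The conformal p-values are
$$
p_i=\frac{1+\#\{\text{calibration scores above }s_i\}}{k+1}. \tag{1}
$$

We put $\Delta=0$ in Model K and $\Delta=1/(k+1)$ in Model C.

**Definition 2.2 (Proportional control).** A rule has *proportional control* if $\mathrm{FDR}\le\alpha n_0/n$ for every $\mathcal H_0$ and every law in the model.

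In Model K, conditioning on the other p-values $p_{-i}$ gives

$$
\mathrm{FDR}=\sum_{i\in\mathcal H_0}\mathbb E\,w_i(p_{-i}),\qquad w_i(p_{-i})=\int_0^1\mathbb E_\Lambda\frac{\mathbf 1\{i\in\mathcal R(u,p_{-i})\}}{|\mathcal R(u,p_{-i})|}\,du. \tag{2}
$$

Here $w_i(p_{-i})$ is itself the FDR when only $i$ is normal and $p_{-i}$ is fixed. So proportional control means that $w_i\le\alpha/n$ everywhere.

As in classical testing, call a rule *similar* if its FDR depends on the law only through $n_0$. By Eq. (2), a similar rule with $\mathrm{FDR}\le\alpha$ automatically has proportional control.

**Definition 2.3 (BH, BL and SBL).** For $a\ge0$, $\mathrm{BH}_a(p)$ is the largest set $S$ such that $p_i\le a|S|/n$ for all $i\in S$. For $\gamma,\delta>0$ with $\gamma+\delta\le1$, BL uses the condition $p_i^\gamma\le\delta\alpha|S|/n$ instead. SBL uses $p_i^\gamma\le\delta\alpha|S|/(n\Lambda)$, with $\Lambda$ uniform on $(0,1)$.

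A union of qualifying sets qualifies, so the largest set exists. This is the self-consistent form of a step-up rule (Blanchard, Roquain, 2008).

The rule $\mathrm{BH}_a$ has $\mathrm{FDR}\le an_0/n$ in Model K (Benjamini, Hochberg, 1995) and in Model C (Mary, Roquain, 2022; Bates et al., 2023; Marandon et al., 2024). BL and SBL are e-BH (Wang, Ramdas, 2022) and its randomized version (Xu, Ramdas, 2023) for the e-values $\delta p_i^{-\gamma}$. They have proportional control too.

**Definition 2.4 (Monotonicity).**

1. A deterministic rule is *self-monotone* if a flagged example stays flagged when its own p-value is lowered (Model K), or when its score is exchanged with a larger calibration score (Model C).
2. A rule is *monotone* if it is a function of $(p,\Lambda)$ and $q\le p$ coordinatewise implies $\mathcal R(q,\Lambda)\supseteq\mathcal R(p,\Lambda)$.
3. A monotone rule is *impartial* if exchanging two indices with equal p-values leaves the law of $\mathcal R(p,\Lambda)$ unchanged. It is a *threshold rule* if $i\in\mathcal R$ and $p_j\le p_i$ imply $j\in\mathcal R$.

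Deterministic monotone rules are self-monotone, because the exchange in Model C raises no p-value. Threshold rules and permutation-symmetric monotone rules are impartial. BH, BL and SBL are monotone threshold rules.

## 3 Minimal FPR of Deterministic Rules

Flagging more examples can lower the false discovery proportion, because it enlarges the denominator. A rule might therefore hope to pay for extra discoveries by making still more of them. Our first theorem shows that this never lets a deterministic self-monotone rule get past BH.

**Theorem 3.1.** *In Model K or Model C, let $\mathcal R$ be a deterministic self-monotone rule with proportional control. Then, on every data set,*

$$
\mathcal R\subseteq\mathrm{BH}_\alpha .
$$

*Hence $\mathrm{BH}_\alpha$ has the smallest FPR in this class, whatever the data and whichever examples are anomalous.*

The competing rule need not be symmetric, stepwise or a threshold rule. In Model C it may use the raw scores, so reducing the scores to conformal p-values loses nothing within this class.

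In Model K the benchmark need not be BH. Call a deterministic monotone rule $\mathcal B$ *regular* if each set $\{u:i\in\mathcal B(u,p_{-i})\}$ is a closed interval $[0,t]$.

**Theorem 3.2.** *In Model K, let $\mathcal B$ be regular and let $\mathcal R$ be deterministic and self-monotone. If $\mathrm{FDR}(\mathcal R)\le\mathrm{FDR}(\mathcal B)$ under every law, then $\mathcal R(p)\subseteq\mathcal B(p)$ for every $p$.*

Appendix A.1 proves both theorems. Theorem 3.2 applies to BL and to the adaptive rule of Storey et al. (2004). It also shows that a regular rule is determined by its FDR function. This gives a converse of the BH theorem: $\mathrm{BH}_\alpha$ is the only regular rule whose FDR always equals $\alpha n_0/n$.

Pixel scores are usually correlated, so we next consider dependence. We use the conditional framework of Fithian, Lei (2022).

**Definition 3.3 (Conditional model).** For each $i$, the data $X$ correspond bijectively and bimeasurably to a pair $(p_i,Z_i)$ in the product of a unit interval and a measurable space. We write $X=x_i(p_i,Z_i)$. Whenever $i$ is normal, $p_i$ is uniform and independent of $Z_i$. A rule $\mathcal R(X)$ is *conditionally monotone* if $i\in\mathcal R(x_i(v,z))$ and $u\le v$ imply $i\in\mathcal R(x_i(u,z))$.

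There are three main instances.

- **Model K,** with $Z_i=p_{-i}$.
- **Gaussian scores.** Here $X\sim N(\mu,\Sigma)$, where $\Sigma$ is a known nonsingular correlation matrix. Normal examples have $\mu_i=0$ and anomalous ones have $\mu_i>0$. Take $p_i=1-\Phi(X_i)$ and $Z_i=X_{-i}-\Sigma_{-i,i}X_i$.
- **Smoothed Model C.** Add independent uniform seeds $\Lambda_1,\dots,\Lambda_n\in(0,1]$ to the data, and replace the $1$ in the numerator of Eq. (1) by $\Lambda_i$. Then $Z_i$ consists of $s_{-i}$, $\Lambda_{-i}$ and the unordered set formed by $s_i$ and the calibration scores.

Measurable cutoff functions $t=(t_1,\dots,t_n)$ with values in $[0,1]$ define the rule $\mathcal R_t=\{i:p_i\le t_i(Z_i)\}$. Put

$$
W_i^t(v,z)=\int_0^v\frac{du}{1+|\mathcal R_t(x_i(u,z))\setminus\{i\}|}.
$$

The integrand lies in $[1/n,1]$. So $W_i^t(v,z)=\alpha/n$ has a unique solution $v\in[\alpha/n,\alpha]$, which we denote by $(\Gamma t)_i(z)$.

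> **Algorithm 1: Saturated rule**
>
> **Input:** a conditional model, data $X$, level $\alpha$.
>
> 1. Set $t^0_i\equiv1$ for all $i$.
> 2. Set $t^{m+1}=\Gamma t^m$ for $m\ge0$, and let $t^\star=\lim_m t^m$.
>
> **Output:** flag $\mathcal R^\star=\mathcal R_{t^\star}(X)$.

The map $\Gamma$ is a conditional calibration step in the sense of Fithian, Lei (2022), who also refine it recursively and in general finish with random pruning. We use the fact that $\Gamma$ preserves order, so iteration from above reaches a greatest fixed point, as in Tarski (1955). The same principle appears in cost sharing (Moulin, Shenker, 2001), with $1/|\mathcal R|$ as the cost share.

**Theorem 3.4.** *In any conditional model, the limit in Algorithm 1 exists and the following hold.*

1. *$\mathrm{FDR}(\mathcal R^\star)=\alpha n_0/n$ under every law.*
2. *$\mathcal R^\star$ contains every conditionally monotone rule $\mathcal R(X)$ that satisfies*
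$$
w_i(z):=\int_0^1\frac{\mathbf 1\{i\in\mathcal R(x_i(u,z))\}}{|\mathcal R(x_i(u,z))|}\,du\le\frac\alpha n\quad\text{for all }i,z. \tag{3}
$$
3. *If every $p_j(x_i(u,z))$ is nondecreasing in $u$, then $\mathcal R^\star\supseteq\mathrm{BH}_\alpha$.*

**Theorem 3.5.** *For Gaussian scores with any known nonsingular correlation matrix, let $\mathcal R$ be deterministic, conditionally monotone and similar, with $\mathrm{FDR}\le\alpha$. Then $\mathcal R\subseteq\mathcal R^\star$ almost surely. Since $\mathcal R^\star$ belongs to this class, it has the smallest FPR in the class for every $\mu$.*

Appendix A.2 proves these two theorems. Part 3 of Theorem 3.4 covers Model K, nonnegative Gaussian correlations and smoothed Model C. In Model K, it combines with Theorem 3.1 to give $\mathcal R^\star=\mathrm{BH}_\alpha$. In smoothed Model C, $\mathcal R^\star$ is a stochastic rule that contains conformal BH, hence BL, and has FDR exactly $\alpha n_0/n$ for every calibration size.

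## 4 Decreasing the FPR by Randomization

SBL never does worse than BL. With exact p-values, BH admits no improvement of this kind.

**Theorem 4.1.** *In Model K, let $\mathcal R$ have proportional control. It may be randomized and need not be monotone. If $\mathbb E\,\mathrm{FPR}(\mathcal R)\le\mathbb E\,\mathrm{FPR}(\mathrm{BH}_\alpha)$ under every law, then $\mathcal R=\mathrm{BH}_\alpha$ for almost every $(p,\Lambda)$.*

Appendix A.3 gives the proof. Randomization can still gain on some data sets at the expense of others. The simplest way is to run BH at an independent random level $\mathbf a$ with $\mathbb E\mathbf a\le\alpha$, which keeps proportional control. SBL is contained in one such rule. Since $(|S|/n)^{1/\gamma}\le|S|/n$,

$$
\mathrm{SBL}\subseteq\mathrm{BH}_{\mathbf a},\qquad \mathbf a=\min\{1,(\delta\alpha/\Lambda)^{1/\gamma}\},\qquad \mathbb E\mathbf a\le\frac{\delta\alpha}{1-\gamma}\le\alpha .
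$$

We now show that more elaborate randomization adds very little.

**Definition 4.2 (Random-level envelope).** For fixed $p$ and $A\subseteq[n]$, let

$$
D_A(p)=\max\big\{\mathbb E\,|\mathrm{BH}_{\mathbf a}(p)\cap A| :\ \mathbf a\ge0,\ \mathbb E\mathbf a\le\alpha\big\}.
$$

Write $D=D_{[n]}$ and $\kappa=n\Delta/\alpha$, so that $\kappa=0$ in Model K.

**Theorem 4.3.** *In Model K or Model C, let $\mathcal R$ be a randomized, monotone and impartial rule with proportional control. Then, for every $p$,*

$$
\mathbb E_\Lambda|\mathcal R(p,\Lambda)|\le D(p)+2+\sqrt{\kappa D(p)} .
$$

**Theorem 4.4.** *In Model K or Model C, let $\mathcal R$ be a randomized monotone threshold rule with proportional control. For every $p$ and every nonempty $\mathcal H_1$, with $L=\log(en/n_1)$,*

$$
\mathbb E_\Lambda\,\mathrm{FPR}(\mathcal R)\ \ge\ \min_{\mathbb E\mathbf a\le\alpha}\mathbb E_{\mathbf a}\,\mathrm{FPR}(\mathrm{BH}_{\mathbf a})-2\Big(\frac{L}{n_1}\Big)^{1/2}-2\Big(\frac{\kappa L}{n_1}\Big)^{1/3}.
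$$

Appendices A.4 and A.5 contain the proofs. Random-level BH belongs to both classes. In Model K, Theorem 4.3 therefore places the best attainable number of flags in $[D(p),D(p)+2]$, for every $n$ and every data set.

The optimal law of $\mathbf a$ depends on the data set, so these are power envelopes and no single rule is claimed to attain them everywhere. They are finite-sample, pointwise counterparts of the convex envelope found by Nie, Wu (2023).

## 5 Examples

**The gap between BL and the optimum.** In Model C, take $\alpha=0.05$, $\gamma=\delta=1/2$, $n=167$ and $n_1=141$. Suppose every anomaly scores above every calibration example. BL flags nothing unless $k+1\ge(\delta\alpha)^{-2}=1600$. BH has FPR zero once $k+1\ge n/(\alpha n_1)$, that is, for $k\ge23$.

The remaining examples are in Model K.

**The assumptions of Theorem 3.1 are needed.** BH applied to $1-p$ shows this for self-monotonicity, and random-level BH shows it for determinism. If only $\mathrm{FDR}\le\alpha$ is required, no largest rule exists for $n\ge2$. Indeed, for each fixed $i$ we may test $i$ alone at level $\alpha$. A rule containing all these tests has FDR at least $1-(1-\alpha)^n>\alpha$ when all examples are normal.

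**Impartiality is needed in Theorem 4.3.** Let $h_n=\sum_{j\le n}1/j$ and assume $\alpha h_n\le1$. If $p_j\le j/n$ for all $j$, flag $\{1,\dots,r\}$ with probability $\alpha/(r+1)$ for $r<n$, and flag $[n]$ with probability $\alpha$. Otherwise flag nothing. This rule is monotone, and $w_j\le(j/n)(\alpha/j)=\alpha/n$. At $p_j=j/n$ it flags $\alpha(2n-h_n)$ examples on average, while $D(p)=\alpha n$. For $\alpha=0.05$ and $n=1000$, the excess is above $49$.

**The additive term in Theorem 4.3 cannot be zero.** Let $n=2$ and $\alpha\le7/16$. With probability $12\alpha/7$, flag the p-values that are at most $1/4$. With probability $4\alpha/7$, flag both examples if $\min_j p_j\le1/4$. Otherwise flag nothing. Then $w_i\equiv\alpha/2$. At $p=(1/4,1)$ this rule flags $20\alpha/7$ examples on average, while $D(p)=2\alpha$.

## 6 Conclusion

Under proportional FDR control in Models K and C, the search for a deterministic monotone rule with smaller FPR ends at BH. For impartial monotone rules, randomizing the level accounts for the gain in discoveries up to explicit remainders. A largest conditionally calibrated monotone rule also exists when the dependence is known conditionally.

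These results have limits. They do not bound rules that exceed $\alpha n_0/n$ while staying below $\alpha$, such as those of Storey et al. (2004), Goeman (2026) and Ramdas (2026). In Model C, our proofs need validity under exchangeability and not only under i.i.d. sampling. BL and SBL remain valid under arbitrary unknown dependence, whereas BH does not. Finally, we give no efficient algorithm for $\mathcal R^\star$ in general, and we do not know whether the remainders in Theorems 4.3 and 4.4 are optimal.

## References

Arias-Castro E., Chen S. Distribution-free multiple testing // Electronic Journal of Statistics. 2017.

Bates S., Candès E., Lei L., Romano Y., Sesia M. Testing for outliers with conformal p-values // Annals of Statistics. 2023.

Benjamini Y., Hochberg Y. Controlling the false discovery rate: a practical and powerful approach to multiple testing // JRSS B. 1995.

Blanchard G., Roquain E. Two simple sufficient conditions for FDR control // Electronic Journal of Statistics. 2008.

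Fithian W., Lei L. Conditional calibration for false discovery rate control under dependence // Annals of Statistics. 2022.

Genovese C., Wasserman L. Operating characteristics and extensions of the false discovery rate procedure // JRSS B. 2002.

Goeman J. A uniform improvement of the Benjamini-Hochberg procedure via e-closure // arXiv:2606.01854. 2026.

Guo W., Rao M. B. On optimality of the Benjamini–Hochberg procedure for the false discovery rate // Statistics & Probability Letters. 2008.

Heller R., Rosset S. Optimal control of false discovery criteria in the two-group model // JRSS B. 2021.

Lehmann E. L., Romano J. P. Testing Statistical Hypotheses. 3rd ed. 2005.

Lehmann E. L., Romano J. P., Shaffer J. P. On optimality of stepdown and stepup multiple test procedures // Annals of Statistics. 2005.

Ma X., Wu J., Liu W. SAC-BL: A hypothesis testing framework for unsupervised visual anomaly detection and location // Neural Networks. 2025a.

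Ma X., Wu J., Liu W. On the SAC-BL algorithm for anomaly detection // NeurIPS. 2025b.

Marandon A., Lei L., Mary D., Roquain E. Adaptive novelty detection with false discovery rate guarantee // Annals of Statistics. 2024.

Mary D., Roquain E. Semi-supervised multiple testing // Electronic Journal of Statistics. 2022.

Moulin H., Shenker S. Strategyproof sharing of submodular costs: budget balance versus efficiency // Economic Theory. 2001.

Nie Y., Wu Y. Large-scale multiple testing: fundamental limits of false discovery rate control and compound oracle // arXiv:2302.06809. 2023.

Ramdas A. Anchored multiple testing: a transparent use of e-closure to improve FDR procedures // arXiv:2610.11279. 2026.

Rosset S., Heller R., Painsky A., Aharoni E. Optimal and maximin procedures for multiple testing problems // JRSS B. 2022.

Solari A., Goeman J. Minimally adaptive BH: a tiny but uniform improvement of the procedure of Benjamini and Hochberg // Biometrical Journal. 2017.

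Storey J., Taylor J., Siegmund D. Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach // JRSS B. 2004.

Tarski A. A lattice-theoretical fixpoint theorem and its applications // Pacific Journal of Mathematics. 1955.

Wang R., Ramdas A. False discovery rate control with e-values // JRSS B. 2022.

Xu Z., Ramdas A. More powerful multiple testing under dependence via randomization // arXiv:2305.11126. 2023.

## A Proofs

### A.1 Proofs of Theorems 3.1 and 3.2

**Proof of Theorem 3.2.** Suppose the conclusion fails. Among all $p$ with $\mathcal R(p)\not\subseteq\mathcal B(p)$, choose one for which $|\mathcal B(p)|$ is largest. Take $i\in\mathcal R(p)\setminus\mathcal B(p)$, and write $\{u:i\in\mathcal B(u,p_{-i})\}=[0,t]$. Then $t<p_i$.

For $u\le t$, monotonicity gives $\mathcal B(u,p_{-i})\supseteq\mathcal B(p)\cup\{i\}$. By the choice of $p$, it follows that $\mathcal R(u,p_{-i})\subseteq\mathcal B(u,p_{-i})$. Self-monotonicity gives $i\in\mathcal R(u,p_{-i})$ for all $u\le p_i$.

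Let $i$ be the only normal example and keep $p_{-i}$ fixed. Then

$$
\mathrm{FDR}(\mathcal R)\ge\int_0^t\frac{du}{|\mathcal B(u,p_{-i})|}+\frac{p_i-t}{n}>\mathrm{FDR}(\mathcal B),
$$

a contradiction. ∎

**Proof of Theorem 3.1 in Model K.** We recall the leave-one-out description of BH. Let $S=\mathrm{BH}_\alpha(0,p_{-i})$, which contains $i$, and let $r_i=|S|$. Then

$$
i\in\mathrm{BH}_\alpha(u,p_{-i})\iff u\le\alpha r_i/n,\quad\text{and in that case }\ \mathrm{BH}_\alpha(u,p_{-i})=S. \tag{4}
$$

Indeed, $\mathrm{BH}_\alpha(u,p_{-i})\subseteq S$ by monotonicity, which gives the forward implication. Conversely, $S$ still qualifies when $u\le\alpha r_i/n$.

So BH is regular, and by Eq. (2) its FDR equals $\alpha n_0/n$. Now apply Theorem 3.2. ∎

**Proof of Theorem 3.1 in Model C.** Fix a data set $x$ with $\mathcal R(x)\ne\emptyset$. A *move* exchanges the score of a currently flagged example with a larger calibration score. Let $\mathcal C$ be the finite collection of data sets reachable from $x$ by zero or more moves.

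Let $s_*$ be the smallest score flagged in any member of $\mathcal C$. Say it is the score of example $i$ in $y\in\mathcal C$. Let $N$ and $Q$ be the numbers of calibration and testing scores that are at least $s_*$. Every move exchanges two scores that are both at least $s_*$, so $N$ and $Q$ are constant on $\mathcal C$. Moreover, $|\mathcal R|\le Q$ on $\mathcal C$.

Consider the following law. Only $i$ is normal, and the other testing scores are fixed as in $y$. The value $s_*$ and the $k$ calibration scores of $y$ are assigned uniformly at random to example $i$ and the calibration set. This law belongs to Model C.

With probability $(N+1)/(k+1)$, example $i$ receives a score of at least $s_*$. The data set is then $y$ or one move away from $y$, so $i$ is flagged and $|\mathcal R|\le Q$. Proportional control gives

$$
\frac{N+1}{(k+1)Q}\le\frac\alpha n .
$$

In $x$, each of the $Q$ testing examples with score at least $s_*$ therefore has p-value at most $(N+1)/(k+1)\le\alpha Q/n$. These examples form a qualifying set for $\mathrm{BH}_\alpha$, and this set contains $\mathcal R(x)$. ∎

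### A.2 Proofs of Theorems 3.4 and 3.5

**Proof of Theorem 3.4.** The function $\Gamma t$ is measurable, because $(\Gamma t)_i(z)\le v$ exactly when $W_i^t(v,z)\ge\alpha/n$. If $t\le t'$, then $\mathcal R_t\subseteq\mathcal R_{t'}$. Hence $W^{t'}\le W^t$ and $\Gamma t\le\Gamma t'$. Since $t^1\le t^0$, the sequence $t^m$ decreases to a limit $t^\star$.

*Part 1.* The inequalities defining $\mathcal R_t$ are weak, so $\mathcal R_{t^m}(x)$ decreases to $\mathcal R^\star(x)$ for every $x$. By dominated convergence, $W_i^{t^m}(v,z)\to W_i^{t^\star}(v,z)$ uniformly in $v$. Passing to the limit in $W_i^{t^m}(t_i^{m+1}(z),z)=\alpha/n$ gives

$$
W_i^{t^\star}(t_i^\star(z),z)=\alpha/n .
$$

For normal $i$, the left side equals $\mathbb E[\mathbf 1\{i\in\mathcal R^\star\}/|\mathcal R^\star|\mid Z_i=z]$. Take expectations and sum over $\mathcal H_0$.

*Part 2.* Put $t_i(z)=\sup\{u:i\in\mathcal R(x_i(u,z))\}$, with $\sup\emptyset=0$. By conditional monotonicity the supremum may be taken over rationals, so $t_i$ is measurable. We have $\mathcal R\subseteq\mathcal R_t$, and $\mathcal R$ flags $i$ whenever $u<t_i(z)$. Therefore

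$$
W_i^t(t_i(z),z)\le w_i(z)\le\alpha/n, \tag{5}
$$

which means $t\le\Gamma t$. Now $t\le t^0$, and $t\le t^m$ implies $t\le\Gamma t\le\Gamma t^m=t^{m+1}$. So $t\le t^\star$ and $\mathcal R\subseteq\mathcal R^\star$.

*Part 3.* Under the assumption, $\mathrm{BH}_\alpha(x_i(u,z))$ shrinks as $u$ grows, so BH is conditionally monotone. If it flags $i$ at $v$, then its size is at least $nv/\alpha$ for all $u\le v$. The integral in Eq. (3), restricted to $[0,v]$, is then at most $\alpha/n$. Taking the supremum over such $v$ proves Eq. (3), and Part 2 applies. ∎

**Proof of Theorem 3.5.** Let $w$ be the common FDR of $\mathcal R$ when $n_0=1$, and define $w_i(z)$ as in Eq. (3). When only $i$ is normal, $Z_i$ is Gaussian with mean $\mu_{-i}$ and a fixed nonsingular covariance. Hence $\mathbb E\,w_i(Z_i)=w$ for all $\mu_{-i}\in(0,\infty)^{n-1}$.

An exponential family whose natural parameter set contains an open rectangle is complete (Lehmann, Romano, 2005, Theorem 4.3.1). So $w_i=w$ almost everywhere. At $\mu=0$ the FDR is then $nw$, which gives $w\le\alpha/n$.

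Thus Eq. (5) holds almost everywhere. Lebesgue null sets in $X$ correspond to null sets in $(p_i,Z_i)$, so by Fubini's theorem $\Gamma$ preserves almost-everywhere inequalities. The induction in Part 2 above gives $t\le t^\star$ almost everywhere. ∎

### A.3 Proof of Theorem 4.1

For nonempty $A$, let $\mathcal H_1=A$ and let the anomalous p-values be independent and uniform on $[0,\alpha|A|/n]$. BH has FPR zero under this law. So $\mathcal R\supseteq A$ almost everywhere on its support, which contains $\{p:\mathrm{BH}_\alpha(p)=A\}$. Hence $\mathcal R\supseteq\mathrm{BH}_\alpha$ almost everywhere.

We prove equality on $\{|\mathrm{BH}_\alpha|=r\}$ by downward induction on $r$. The case $r=n$ is immediate.

Assume equality almost everywhere on $\{|\mathrm{BH}_\alpha|>r\}$, and fix $i$. By Eq. (4) and Fubini's theorem, for almost every $p_{-i}$ with $r_i>r$, the interval $u\le\alpha r_i/n$ already contributes $\alpha/n$ to $w_i(p_{-i})$. Since $w_i\le\alpha/n$, we get $i\notin\mathcal R$ for almost every $(u,\Lambda)$ with $u>\alpha r_i/n$.

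If $|\mathrm{BH}_\alpha(p)|=r$ and $i\notin\mathrm{BH}_\alpha(p)$, then $r_i>r$ and $p_i>\alpha r_i/n$. So $\mathcal R\subseteq\mathrm{BH}_\alpha$ almost everywhere on $\{|\mathrm{BH}_\alpha|=r\}$. ∎

### A.4 Proof of Theorem 4.3

For fixed $p$ and $A$, write $N(t)=\#\{j:p_j\le t\}$ and $H(t)=\#\{j\in A:p_j\le t\}$.

**Lemma A.1.** *$D_A(p)$ is the minimum of $\lambda+\eta\alpha$ over all $\lambda,\eta\ge0$ such that*

$$
(H(t)-\lambda)\,N(t)\le\eta nt\qquad\text{for all }t\ge0. \tag{6}
$$

*Proof.* The function $a\mapsto|\mathrm{BH}_a(p)\cap A|$ is nondecreasing and right-continuous, with finitely many jumps. So Definition 4.2 is a finite linear program. By duality, its value is the minimum of $\lambda+\eta\alpha$ over $\lambda,\eta\ge0$ with $|\mathrm{BH}_a(p)\cap A|\le\lambda+\eta a$ for all $a\ge0$.

This condition implies Eq. (6), because a nonempty set $\{j:p_j\le t\}$ qualifies at level $a=nt/N(t)$. Conversely, a nonempty $\mathrm{BH}_a(p)$ equals $\{j:p_j\le t\}$ for $t=a|\mathrm{BH}_a(p)|/n$. Dividing Eq. (6) by $N(t)$ then gives the condition. ∎

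**Lemma A.2.** *If $q_j\ge p_j-m\Delta$ for all but at most $m$ indices $j$, then*

$$
D_A(q)\le D_A(p)+2m+\sqrt{m\kappa D_A(p)} .
$$

*Proof.* Let $(\lambda,\eta)$ be optimal for $p$, and put $K=\eta nm\Delta$. Since $\eta\alpha\le D_A(p)$, we have $K\le m\kappa D_A(p)$. We check Eq. (6) for $q$ with the pair $(\lambda',\eta)$, where $\lambda'=\lambda+2m+\sqrt K$.

Fix $t$. Write $H=H(t+m\Delta)$, $N=N(t+m\Delta)$ and $x=H-\lambda-\sqrt K$. The counts for $q$ satisfy $H_q(t)\le H+m$ and $N_q(t)\le N+m$. We may assume $H_q(t)>\lambda'$, since otherwise there is nothing to check. Then $m<x\le N$ and $N\ge\sqrt K$, so

$$
(H_q(t)-\lambda')N_q(t)\le(x-m)(N+m)\le xN\le\eta n(t+m\Delta)-\sqrt K\,N\le\eta nt. \qquad∎
$$

Now let $i$ index a largest coordinate of $p$. Let $u$ range over $[0,p_i]$ in Model K, and over $\{\Delta,2\Delta,\dots,p_i\}$ in Model C. Define

$$
p[u]_i=u,\qquad p[u]_j=p_j-\Delta\mathbf 1\{p_j>u\}\quad(j\ne i),\qquad p'=p[\Delta].
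$$

The vector $p[u]$ is nondecreasing in $u$, and $p'\le p[u]\le p$. For a monotone rule, define the following functions of the seed:

$$
r=|\mathcal R(p)|,\qquad r'=|\mathcal R(p')|,\qquad T=\sup\{u:i\in\mathcal R(p[u])\},
$$

with $\sup\emptyset=0$. From here on, expectations are over the seed.

**Lemma A.3.** *A monotone rule with proportional control satisfies $\mathbb E[T/r']\le\alpha/n$.*

*Proof.* Let $i$ be the only normal example. In Model K, keep $p_{-i}$ fixed.

In Model C, take values $b_1>\dots>b_{k+1}$ and assign them uniformly at random to example $i$ and the calibration set. Fix the other scores, all distinct, so that exactly $p_j/\Delta-1$ of these values exceed $s_j$. If $i$ receives $b_l$ with $l\Delta\le p_i$, Eq. (1) gives the p-value vector $p[l\Delta]$.

In both models, given the seed, the values of $u$ at which $i\in\mathcal R(p[u])$ have total probability $T$. At each of them $|\mathcal R(p[u])|\le r'$. So the FDR is at least $\mathbb E[T/r']$. ∎

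**Proof of Theorem 4.3.** Let $(\lambda,\eta)$ be optimal in Lemma A.1 for $A=[n]$. Define the nondecreasing function $\psi(x)=(2-\lambda/x)_+$ for $x>0$, with $\psi(0)=0$.

For each $j$, coordinates $i$ and $j$ of $q=p[p_j]$ are equal. Monotonicity and impartiality give

$$
\begin{aligned}
\mathbb E\big[\mathbf 1\{j\in\mathcal R(p)\}\psi(r)\big]
&\le\mathbb E\big[\mathbf 1\{j\in\mathcal R(q)\}\psi(|\mathcal R(q)|)\big]\\
&=\mathbb E\big[\mathbf 1\{i\in\mathcal R(q)\}\psi(|\mathcal R(q)|)\big]
\le\mathbb E\big[\mathbf 1\{p_j\le T\}\psi(r')\big].
\end{aligned}
$$

Summing over $j$ and using $r\psi(r)\ge2r-\lambda$, we obtain

$$
2\,\mathbb Er-\lambda\le\mathbb E[N(T)\psi(r')]. \tag{7}
$$

By Eq. (6) and $(N(T)-r')^2\ge0$,

$$
\eta nT\ge N(T)^2-\lambda N(T)\ge N(T)(2r'-\lambda)-r'^2 .
$$

Hence $N(T)\psi(r')\le\eta nT/r'+r'$, an inequality that is trivial when $\psi(r')=0$. Together with Eq. (7) and Lemma A.3, this yields

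$$
2\,\mathbb E|\mathcal R(p)|\le D(p)+\mathbb E|\mathcal R(p')|. \tag{8}
$$

Put $p^{(0)}=p$ and $p^{(m+1)}=(p^{(m)})'$. Each step replaces one coordinate and lowers the others by at most $\Delta$, so Lemma A.2 applies to $q=p^{(m)}$. Iterating Eq. (8) and using $|\mathcal R|\le n$ gives

$$
\mathbb E|\mathcal R(p)|\le\sum_{m\ge0}2^{-m-1}D(p^{(m)})\le\sum_{m\ge0}2^{-m-1}\Big(D(p)+2m+\sqrt{m\kappa D(p)}\Big).
$$

Finally, $\sum_m m2^{-m-1}=1$ and $\sqrt m\le m$. ∎

### A.5 Proof of Theorem 4.4

Let $A=\mathcal H_1$, let $(\lambda,\eta)$ be optimal in Lemma A.1, and put $h=|\mathcal R(p)\cap A|$. Define $\Psi(x)=\int_0^x\min\{1,n_1/y\}\,dy$, so that $\Psi(n)=n_1L$. We claim that, for every seed,

$$
h\le\lambda+\eta n\,\frac{T}{r'}+\Psi(r')-\Psi(r). \tag{9}
$$

This is clear if $r=0$. Otherwise let $t=p_j$ be the largest flagged p-value, so that $r=N(t)$ and $h=H(t)$. At $p[t]$, example $j$ is still flagged and is tied with $i$. Hence $i$ is flagged there and $T\ge t$.

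Eq. (6) gives $(h-\lambda)r\le\eta nT$. Since $r\le r'$, it follows that $hr/r'\le\lambda+\eta nT/r'$. Also $h\le\min\{r,n_1\}$, so $\min\{1,n_1/y\}\ge h/r'$ for $y\in[r,r']$. Thus $h(r'-r)/r'\le\Psi(r')-\Psi(r)$. Adding the two bounds proves Eq. (9).

Let $r_m=|\mathcal R(p^{(m)})|$. Apply Eq. (9) and Lemma A.3 at $p^{(m)}$. By monotonicity,

$$
\mathbb Eh\le\mathbb E|\mathcal R(p^{(m)})\cap A|\le D_A(p^{(m)})+\mathbb E\Psi(r_{m+1})-\mathbb E\Psi(r_m).
$$

Average over $m=0,\dots,M-1$. The $\Psi$ terms telescope. Lemma A.2 and $D_A(p)\le n_1$ then give

$$
\mathbb Eh\le D_A(p)+(M-1)+\sqrt{\kappa n_1(M-1)}+\frac{n_1L}{M}.
$$

Put $\varepsilon_1=(L/n_1)^{1/2}$, $\varepsilon_2=(\kappa L/n_1)^{1/3}$ and $M=\lceil L/\max\{\varepsilon_1,\varepsilon_2\}\rceil$. After division by $n_1$, the last three terms are at most $\varepsilon_1$, $\varepsilon_2$ and $\varepsilon_1+\varepsilon_2$, respectively. The theorem follows, because $\mathbb E\,\mathrm{FPR}(\mathcal R)=1-\mathbb Eh/n_1$ and the minimum over random levels equals $1-D_A(p)/n_1$. ∎
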